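# A Private Approximation of the 2nd-Moment Matrix That Competes with Subsampling on Any Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahpud and Sheffet showed that if a random subsample of size $m$ approximates the second moment matrix $\Sigma$ of a dataset, then so does a private algorithm, given roughly $m\sqrt{d\log R}$ points of norm at most $R$. We ask whether a private algorithm can keep up with the subsample when the subsample does *not* approximate $\Sigma$. Call a matrix a *floor* if the subsample's second moment is likely to dominate it. We give a zCDP algorithm that, on every input, returns one matrix lying approximately above all floors and below $\Sigma$. It uses essentially the same number of points, which is optimal under zCDP. Under $(\epsilon,\delta)$-DP we then reduce the dependence on $R$ exponentially. With $\tilde O(m\sqrt d\log\log R)$ points we compete with every subsamplable dataset obtainable by shrinking input points, and with a further factor of $\sqrt d$ we compete with every floor. No bound on $R$ is needed if points are only discarded, whereas competing with shrinking requires $\Omega(m\log^*R)$ points.

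## 1 Introduction

The second moment matrix $\Sigma=\frac1n\sum_i x_ix_i^T$ of points $x_1,\dots,x_n\in\mathbb R^d$ underlies regression, whitening and PCA. These tasks call for an estimate with small multiplicative error in every direction. Differential privacy (DP) cannot provide one on all inputs, since a single point may carry an entire direction.

Mahpud and Sheffet [MS25] use subsampling to identify inputs on which it can. Let $\hat\Sigma_m$ be the second moment matrix of $m$ points drawn i.i.d. from the input. They call the input *$(m,\alpha,\beta)$-subsamplable* if $(1-\alpha)\Sigma\preceq\hat\Sigma_{m'}\preceq(1+\alpha)\Sigma$ w.p. $\ge1-\beta$ for each $m'\ge m$. Suppose that $\|x_i\|\le R$, $\Sigma\succeq I$, $\alpha\le1/2$ and $\beta=O(\alpha/\log R)$. Their $\rho$-zCDP algorithm then achieves
$$(1-\gamma)\Sigma_{\rm eff}\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma\qquad\text{with}\qquad n=\tilde O\Big(m\sqrt{d/\rho}\,\big(\sqrt{\log R}+1/\gamma\big)\Big).$$
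Here $\Sigma_{\rm eff}$ omits the *tail points*, those with $x_ix_i^T\not\preceq(1+\alpha)m\Sigma$.

This compares privacy with subsampling only where subsampling succeeds. Yet a subsample is informative elsewhere too. For $n$ draws from a Cauchy distribution, $\Sigma$ is typically of order $n$ and $\hat\Sigma_m$ is of order $m$. In higher dimension, a subsample may be accurate in some directions and far too small in others. *Can a private estimate be as good as the subsample, in all directions at once, on every input?*

**Floors and Shrinkings.** We make the question precise as follows.

**Definition 1.1.** A PSD matrix $M$ is an *$(m,\beta)$-floor* of the input if $\Pr[\hat\Sigma_m\succeq M]\ge1-\beta$.

We seek a private matrix that approximately dominates all floors and does not exceed $\Sigma$ by much. For a subsamplable input, $(1-\alpha)\Sigma$ is a floor. A general input also inherits the floors of any dataset obtained by pulling its points toward the origin.

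**Definition 1.2.** A *$\kappa$-shrinking* is a vector $w\in(\{0\}\cup[1/\kappa,1])^n$. It defines the dataset $X_w=(\sqrt{w_i}\,x_i)_i$, with second moment $\Sigma_w=\frac1n\sum_iw_ix_ix_i^T$. It is *$m$-good* if $w_ix_ix_i^T\preceq m\Sigma_w$ for all $i$.

Goodness is equivalent to subsamplability of $X_w$, up to tail points and a factor of $\log d$ (Claim 3.1). A $1$-shrinking is just a subset of the input.

**Contributions.** We answer the question affirmatively. The table lists the overhead $n/m$ for constant accuracy and privacy parameters, omitting logarithms of quantities other than $R$.

| | Requirement on the input | Competes with | Overhead | Privacy |
|---|---|---|---|---|
| [MS25] | subsamplable, bounded | $\Sigma_{\rm eff}$ | $\sqrt{d\log R}$ | zCDP |
| [BHS23] | almost all points form a good subset | that subset | $\sqrt d$ | $(\epsilon,\delta)$ |
| Theorem 3.3 | bounded | all floors | $\sqrt{d\log R}$, optimal | zCDP |
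| Theorem 3.4 | none | all good $\kappa$-shrinkings | $\sqrt d\log\log\kappa$ | $(\epsilon,\delta)$ |
| Corollary 4.1 | bounded | all good shrinkings | $\sqrt d\log\log R$ | $(\epsilon,\delta)$ |
| Corollary 4.3 | bounded | all floors | $d\log\log R$ | $(\epsilon,\delta)$ |

Our bounds for bounded inputs allow an additive error of $O(I)$, which replaces the assumption $\Sigma\succeq I$.

Our first algorithm raises an estimate from below, using a regularized harmonic mean of subsamples. One point changes each term of this mean by a bounded matrix of rank at most two, so the cost is $\sqrt d$ rather than $d$.

Our main algorithm avoids paying for each of the $\log R$ scales. It repeatedly halves the weight of any point whose leverage score exceeds a random exponential threshold, and reveals nothing until it stops. We analyze only the final state. A new point of leverage $a$ lowers the other scores by at most $a$ in total. With thresholds of rate $k$, this makes the other points at most $e^{ka}$ times likelier to pass, while the new point itself passes w.p. at most $e^{1-ka}$. These factors cancel, however long the process runs.

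Two gaps remain under $(\epsilon,\delta)$-DP. Our lower bound grows like $\log^*R$, while our upper bound grows like $\log\log R$. We also do not know whether the additional $\sqrt d$ in Corollary 4.3 is needed.

**Organization.** Section 2 collects standard tools. Section 3 presents the two algorithms, their analysis and the lower bounds. Section 4 applies the main theorem to arbitrary bounded inputs and to inputs with outliers.

**Related Work.** Private preconditioning by repeated clipping is due to Kamath et al. [KLSU19], and was developed in [BDKU20, MS25]. The last stage of our main algorithm follows this method. Subsample-and-aggregate [NRS07, AL22] needs no range bound, but requires the subsamples to agree and has overhead $d$. Dong et al. [DLY22] handle arbitrary bounded inputs with additive error. The private John ellipsoid algorithm of [MOS26] assumes non-degeneracy and depends polynomially on $R$. Private center points [BMNS19] depend only on $\log^*$ of the domain size, at a large polynomial cost in the dimension.

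Closest to our question is the work of Brown, Linder, Majid and Singhal [BLMS26], who privately release a quantile of a *real-valued* monotone statistic of a subsample. Floors are a counterpart of lower quantiles in the Loewner order.

Closest to our main algorithm are the filters of Brown, Hopkins and Smith [BHS23] and of Duchi, Haque and Kuditipudi [DHK23], which iterate the outlier removal of [DV04]. The term "good" and the existence of a largest good subset come from [BHS23]. Per-point noisy leverage thresholds appear in [DHK23]. Both filters abort once more than $O(\log(1/\delta)/\epsilon)$ points must be removed. Ours never aborts, and may shrink every point many times.

We borrow several other ideas. The largest good shrinking is a Huber-type M-estimator of scatter [Mar76]. Our halving loop has the form of a Moulin cost-sharing mechanism [Mou99], and noisy peeling is also used for private graph cores [DLL23]. Releasing a matrix through Gaussian samples is due to [BBDS12, AKT+23].

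## 2 Preliminaries

**Notations.** Two inputs are neighbors if they differ in one point. We write $A^+$ for the pseudoinverse and $C$ for sufficiently large absolute constants. The notation $\tilde O$ hides powers of $\log(nd/\epsilon\delta\xi)$, where $\xi$ is the failure probability, and iterated logarithms are taken to be at least $1$. A matrix drawn from ${\rm Sym}(\sigma^2)$ is symmetric, with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal. Algorithms use exact real arithmetic.

The *leverage score* of point $i$ under weights $w$ is $\ell_i(w)=\frac{w_i}{n}x_i^T\Sigma_w^+x_i$.

**Fact 2.1.** The score $\ell_i(w)$ is the least $t\ge0$ with $\frac{w_i}nx_ix_i^T\preceq t\Sigma_w$. Hence it cannot increase when other weights increase. Moreover, $\sum_i\ell_i(w)={\rm rank}\,\Sigma_w$.

**Fact 2.2** ([Tro12]). Let $Y$ be a sum of independent $d\times d$ PSD matrices, each $\preceq r\,\mathbb EY$, and let $\alpha\in(0,1]$. Then
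$$\Pr[Y\not\succeq(1-\alpha)\mathbb EY]\le de^{-\alpha^2/(2r)},\qquad\Pr[Y\not\preceq(1+\alpha)\mathbb EY]\le de^{-\alpha^2/(3r)}.$$
Also, the average of $N$ i.i.d. matrices between $0$ and $I$ is within $t$ of its mean in spectral norm w.p. $\ge1-2de^{-Nt^2/8}$.

**Fact 2.3** ([Ver18, LM00]). Let $t\ge1$.

1. If $G\sim{\rm Sym}(\sigma^2)$, then $\|G\|\le C\sigma\sqrt{d+t}$ w.p. $\ge1-2e^{-t}$.
2. The second moment of $N\ge C(d+t)$ samples from $\mathcal N(0,A)$ lies between $A/2$ and $2A$ w.p. $\ge1-2e^{-t}$.
3. $\Pr[\chi^2_N>N+2\sqrt{Nt}+2t]\le e^{-t}$.

An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on neighbors satisfy $P(\mathcal E)\le e^\epsilon P'(\mathcal E)+\delta$ for all events $\mathcal E$. It is $\rho$-zCDP if their Rényi divergence of each order $\lambda>1$ is at most $\rho\lambda$.

**Fact 2.4** ([BS16]). Adding ${\rm Sym}(h^2/\rho)$ to a symmetric matrix of Frobenius sensitivity $\sqrt2h$ is $\rho$-zCDP. The parameters $\rho$ add under adaptive composition. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, and its output laws on inputs differing in $s$ points have KL divergence at most $\rho s^2$.

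## 3 Technical Analysis

### 3.1 Shrinkings and Subsamplability

**Claim 3.1.** Let $\alpha,\beta\in(0,1)$.

1. There is a coordinatewise largest $m$-good $\kappa$-shrinking.
2. If $w$ is $m$-good, then $X_w$ is $(3m\ln(2d/\beta)/\alpha^2,\alpha,\beta)$-subsamplable.
3. If $X_w$ is $(m,\alpha,\beta)$-subsamplable, then zeroing the weights of its tail points gives a $\frac{(1+\alpha)m}{(1-\alpha)(1-\beta)}$-good shrinking $w'$ with $\Sigma_{w'}\succeq(1-\alpha)(1-\beta)\Sigma_w$.

*Proof.* (1) By Fact 2.1, the coordinatewise maximum of two good shrinkings is good. The family is compact and contains $0$, so a maximizer of $\sum_iw_i$ is its largest element.

(2) For a subsample of size $m'$, apply Fact 2.2 with $r=m/m'$.

(3) W.p. $\ge1-\beta$, the second moment of $m$ draws from $X_w$ lies between $(1-\alpha)\Sigma_w$ and $(1+\alpha)\Sigma_w$. The upper bound forces the draws to contain no tail point. So the same draws from $X_{w'}$ have second moment $\succeq(1-\alpha)\Sigma_w$. Taking expectations gives the bound on $\Sigma_{w'}$. Goodness follows, since $w'_ix_ix_i^T\preceq(1+\alpha)m\Sigma_w$. ∎

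Some floors do not come from shrinkings, so clipping alone does not answer our question.

**Example 3.2.** Take equally many copies of the $2d$ points $e_j\pm e_0\in\mathbb R^{d+1}$, where $1\le j\le d$. By the birthday paradox, $m=\lceil C\sqrt d\rceil$ draws contain both signs for some $j$ w.p. $\ge4/5$. Hence $\frac2me_0e_0^T$ is an $(m,1/5)$-floor. Now let $w$ be $m'$-good, with its largest weight $w_i$ on a point $e_j\pm e_0$. Then $w_i\le m'e_j^T\Sigma_we_j\le m'w_i/d$. So $w=0$ whenever $m'<d$.

### 3.2 Reaching Every Floor

> **Algorithm 1 (Climbing).** Input: $X$, $m$, a public matrix $E_0\succ0$, a bound $D\ge2$, and $\gamma,\xi,\rho$.
>
> Set $T=\lceil\log_3D\rceil$ and $E=E_0$. Run $T$ rounds with $(\nu,\rho_0)=(\frac1{20},\frac\rho{2T})$ and one round with $(\nu,\rho_0)=(\frac\gamma4,\frac\rho2)$, then return $\tilde\Sigma=E$. Each round is as follows.
>
> 1. Draw $N=\lceil C(n+\gamma^{-2})\ln(2ndT/\xi)\rceil$ fresh subsamples of size $m$, with second moments $\hat\Sigma^{(1)},\dots,\hat\Sigma^{(N)}$. Let $h$ be the largest fraction of them containing any one index.
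> 2. Draw $G\sim{\rm Sym}(h^2/\rho_0)$ and set $\tilde A=\frac1N\sum_s(I+E^{-1/2}\hat\Sigma^{(s)}E^{-1/2})^{-1}+\frac\nu2I+G$.
> 3. If $0\prec\tilde A\prec(1+\nu)I$, set $E\leftarrow E^{1/2}\big((1+\nu)\tilde A^{-1}-I\big)E^{1/2}$.

**Theorem 3.3.** Let $\gamma,\xi\in(0,1)$. Algorithm 1 is $\rho$-zCDP. Suppose that
$$n\ge Cm\sqrt{\frac{d+\ln(2T/\xi)}\rho}\Big(\sqrt T+\frac1\gamma\Big).$$
Then on every input, w.p. $\ge1-\xi$,
$$(1-4\beta-\gamma)M\preceq\tilde\Sigma\preceq\Sigma+\gamma(\Sigma+E_0)$$
simultaneously for all $\beta\le1/5$ and all $(m,\beta)$-floors $M\preceq DE_0$.

If $\|x_i\|\le R$, then $E_0=I$ and $D=R^2$ cover all floors. If also $\Sigma\succeq I$, the upper bound is at most $(1+2\gamma)\Sigma$.

*Proof.* **Privacy.** Condition on the drawn indices, which are independent of the data. For $A\succeq0$ and any vector $y$, the matrix $(I+A)^{-1}-(I+A+yy^T)^{-1}$ is PSD, has rank at most one, and is $\preceq I$. Replacing a point therefore changes a term in Step 2 by at most $\sqrt2$ in Frobenius norm, even if the point was drawn repeatedly. The average has sensitivity $\sqrt2h$, and Fact 2.4 applies.

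**One round.** Change coordinates so that the current $E$ is $I$, and let $A=\mathbb E(I+\hat\Sigma_m)^{-1}$. The following hold in all rounds w.p. $\ge1-\xi$. A Chernoff bound gives $h\le2m/n$. Fact 2.2 puts the average in Step 2 within $\nu/4$ of $A$. Fact 2.3 and the bound on $n$ give $\|G\|<\nu/4$.

Thus $A\prec\tilde A\prec A+\nu I$, and the test in Step 3 passes. Let $E'=(1+\nu)\tilde A^{-1}-I$ be the new estimate. Operator convexity of the inverse gives $A\succeq(I+\Sigma)^{-1}$, so
$$E'\preceq(1+\nu)\Sigma+\nu E.\tag{1}$$

For a floor $M$ we have $A\preceq(1-\beta)(I+M)^{-1}+\beta I$. With $b=\frac{\beta+\nu}{1+\nu}$, this gives $\tilde A\preceq(1+\nu)[(1-b)(I+M)^{-1}+bI]$. Inverting,
$$E'\succeq[(1-b)(I+M)^{-1}+bI]^{-1}-I=(1-b)M(I+bM)^{-1}.$$
Consequently,
$$M\preceq cE\quad\Longrightarrow\quad M\preceq\frac{1+bc}{1-b}\,E'.\tag{2}$$
Both (1) and (2) are independent of the choice of coordinates.

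**All rounds.** In the first $T$ rounds $b\le1/4$, so (2) replaces $c$ by at most $(4+c)/3$. Starting from $c=D$, we reach $c\le2+3^{-T}D\le3$. By (1), $E\preceq2\Sigma+E_0$ throughout these rounds. In the last round, (1) gives the claimed upper bound. The lower bound follows from (2), because $\frac{1-b}{1+3b}\ge1-4b\ge1-4\beta-\gamma$. ∎

### 3.3 Main Algorithm and Theorem

We now remove the cost of visiting every scale. Fix reals $m,\kappa\ge1$ and $\epsilon,\delta,\gamma,\xi\in(0,1]$. Let $\mathcal W$ be the set of powers of two in $[1/\kappa,1]$, and set
$$L=\ln\frac{10}{\epsilon\delta\xi},\qquad\Lambda=1+L+\ln|\mathcal W|,\qquad J=5+\log_2\Lambda,\qquad q=\frac\epsilon{20J},\qquad k=\frac{qn}{4m}.$$
Note that $\Lambda=O(L+\log\log\kappa)$.

> **Algorithm 2 (Random Shrinking).**
>
> 1. Put each index in a set $Z$ independently w.p. $q$. Let $w$ be the indicator vector of $Z$.
> 2. For every index $i$ and $v\in\mathcal W$, draw an independent threshold $\theta_{i,v}\sim(1+{\rm Exp}(1))/k$.
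> 3. While some $i$ has $w_i>0$ and $\ell_i(w)>\theta_{i,w_i}$, halve $w_i$. If it falls below $1/\kappa$, set it to $0$.
> 4. Let $S$ be the second moment of $N=\lceil C(d+L)\rceil$ samples from $\mathcal N(0,\Sigma_w)$. Set $U=4S/q$.
> 5. Set $T=\lceil\log_2(16/q)\rceil$ and $\rho=\epsilon^2/(25L)$. Run $T$ rounds with $(\nu,\rho_0)=(\frac14,\frac\rho{2T})$ and one round with $(\nu,\rho_0)=(\frac\gamma6,\frac\rho2)$. In each round:
>    - For every $i\in[n]$, let $u_i$ be the largest number in $[0,1]$ with $u_ix_ix_i^T\preceq mU$.
>    - Draw $G\sim{\rm Sym}(m^2/(n^2\rho_0))$. Replace $U$ by $\Sigma_u+U^{1/2}(G+\frac\nu2I)U^{1/2}$ if this matrix is PSD.
> 6. Return $\tilde\Sigma=U$.

**Theorem 3.4.** Suppose that
$$n\ge C\,\frac{m\sqrt{(d+L)L}}\epsilon\Big(\frac1\gamma+\Lambda\ln\Lambda\Big).\tag{3}$$
Then Algorithm 2 is $(\epsilon,\delta)$-DP and runs in time ${\rm poly}(n,d,\log\kappa)$. On every input in $(\mathbb R^d)^n$, w.p. $\ge1-\xi$,
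$$\Sigma_w\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma\qquad\text{for all $m$-good $\kappa$-shrinkings $w$.}$$

No bound on norms or eigenvalues is assumed. By Claim 3.1, the case $\kappa=1$ already gives the utility guarantee of [MS25] under $(\epsilon,\delta)$-DP, for any fixed $\alpha,\beta<1$ and independently of $R$.

### 3.4 Algorithm's Analysis

Condition (3) implies
$$k\ge8\Lambda\sqrt{NL}.\tag{4}$$
Throughout this section, weight vectors have entries in $\mathcal W\cup\{0\}$ unless stated otherwise. Given the thresholds, call $w$ *feasible* if $\ell_i(w)\le\theta_{i,w_i}$ whenever $w_i>0$. Let $w^Z$ be the outcome of Step 3 for a fixed set $Z$, and let
$$F(t)=\Pr[\theta_{i,v}\ge t]=\min\{1,e^{1-kt}\}.$$

An *improvement* of $w$ within $Z$ is a vector $w'\ge w$, different from $w$ and supported on $Z$, such that $\ell_i(w')\le\theta_{i,w'_i}$ whenever $w'_i>w_i$. Let $\Psi_Z(w)$ be the probability that $w$ has no improvement within $Z$.

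**Claim 3.5.** The vector $w^Z$ is the largest feasible vector supported on $Z$. For every $w$ supported on $Z$,
$$\Pr[w^Z=w]=\Psi_Z(w)\prod_{i\in Z}F(\ell_i(w)).$$

*Proof.* Let $w'$ be feasible and supported on $Z$. The loop maintains $w\ge w'$. Indeed, if $w_i=w'_i>0$, then $\ell_i(w)\le\ell_i(w')\le\theta_{i,w_i}$, so $i$ is not halved. Since the loop ends at a feasible vector, the first statement follows.

If $w$ is feasible and $w'\ge w$, the unchanged coordinates of $w'$ pass their tests by Fact 2.1. So $w^Z=w$ exactly when $w$ is feasible and has no improvement. Feasibility depends only on the thresholds $\theta_{i,w_i}$, and its probability is the displayed product, as $F(0)=1$. Improvements depend only on the thresholds $\theta_{i,v}$ with $v>w_i$. The two events are therefore independent. ∎

Fix $Z$ and an index $j\notin Z$. For $w$ supported on $Z$, write $(w,v)$ for the vector that also gives weight $v$ to $j$. The following lemma is the key step.

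**Lemma 3.6.** For all $w$ supported on $Z$ and all $v\in\mathcal W\cup\{0\}$,
$$\Pr[w^{Z\cup\{j\}}=(w,v)]\le e\cdot\Pr[w^Z=w].$$

*Proof.* If $w'$ improves $w$ within $Z$, then $(w',v)$ improves $(w,v)$ within $Z\cup\{j\}$, because adding $j$ cannot raise the other scores. Hence $\Psi_{Z\cup\{j\}}(w,v)\le\Psi_Z(w)$.

Let $a=\ell_j(w,v)$. By Fact 2.1, the differences $\ell_i(w)-\ell_i(w,v)$ for $i\in Z$ are nonnegative, and their sum is
$${\rm rank}\,\Sigma_w-\big({\rm rank}\,\Sigma_{(w,v)}-a\big)\le a.$$
Since $\ln F$ is $k$-Lipschitz,
$$F(a)\prod_{i\in Z}F(\ell_i(w,v))\le e^{1-ka}\cdot e^{ka}\prod_{i\in Z}F(\ell_i(w)).$$
Claim 3.5 completes the proof. ∎

Summing this bound over all $v$ would lose a factor of $\log\kappa$. However, once $w$ is fixed, only a few values of $v$ are likely. Call $v$ *admissible for $w$* if

- $\ell_j(w,v)\le\Lambda/k$, and
- either $v\in\{0,1\}$ or $\ell_j(w,2v)>1/k$.

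**Claim 3.7.** Each $w$ has at most $J$ admissible values. W.p. $\ge1-e^{-L}$, the outcome $w^{Z\cup\{j\}}=(w,v)$ has $v$ admissible for $w$.

*Proof.* Let $v\notin\{0,1\}$ be admissible. By (4), $\ell_j(w,v)\le1/2$, so $x_j$ lies in the range of $\Sigma_w$. With $t=x_j^T\Sigma_w^+x_j/n$, the Sherman–Morrison formula gives $\ell_j(w,v)=vt/(1+vt)$. Admissibility then implies $1/(2k)<vt\le2\Lambda/k$. At most $3+\log_2\Lambda$ powers of two satisfy this. Counting $0$ and $1$ gives at most $J$ values.

All thresholds of $j$ are at most $\Lambda/k$, except w.p. $|\mathcal W|e^{1-\Lambda}=e^{-L}$. On this event, feasibility gives the first condition. The second always holds. Otherwise $(w,2v)$ would be an improvement, since every threshold is at least $1/k$. ∎

Next we record the standard calculation behind Gaussian sampling.

**Claim 3.8.** Fix an event $\mathcal E$, and let $f(w)$ be the probability that Step 4 with weights $w$ gives $S\in\mathcal E$. If $v$ is admissible for $w$, then $f(w,v)\le e\,f(w)+e^{-L}$.

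*Proof.* By (4), $a=\ell_j(w,v)\le1/(8\sqrt{NL})$. The matrices $\Sigma_{(w,v)}$ and $\Sigma_w$ have the same range, and in suitable coordinates on it they are $I$ and $I-ae_1e_1^T$. Under the former, the log-likelihood ratio of the $N$ samples is distributed as
$$\frac N2\ln(1-a)+\frac a{2(1-a)}\chi^2_N.$$
By Fact 2.3 and $N\ge L\ge1$, w.p. $\ge1-e^{-L}$ this is at most
$$\frac{Na^2/2+a(\sqrt{NL}+L)}{1-a}\le\frac{1/128+1/4}{7/8}<1.\qquad∎$$

**Lemma 3.9.** Releasing $S$ is $(\epsilon/2,e^{-L})$-DP.

*Proof.* Let $X,X'$ differ at index $j$, and condition on the set $Z$ of other indices chosen in Step 1. Let $P$ be the law of $S$ when $j$ is not chosen. This law is the same for both inputs. Let $Q$ be the law of $S$ on $X$ when $j$ is chosen. By Claims 3.7 and 3.8 and Lemma 3.6,
$$Q(\mathcal E)\le2e^{-L}+\sum_w\ \sum_{v\text{ admissible}}\Pr[w^{Z\cup\{j\}}=(w,v)]\cdot e\,f(w)\le2e^{-L}+e^2J\,P(\mathcal E).$$
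On $X$, the event $\mathcal E$ thus has probability at most $(1-q+qe^2J)P(\mathcal E)+2qe^{-L}$. On $X'$ it has probability at least $(1-q)P(\mathcal E)$. Finally, $qe^2J/(1-q)\le\epsilon/2$ and $2q\le1$. ∎

*Proof of Theorem 3.4.* Step 3 performs at most $n|\mathcal W|$ halvings, which gives the running time.

**Privacy.** In a round of Step 5, set $y_i=(U^{1/2})^+\sqrt{u_i}\,x_i$. Given $U$, this vector depends only on $x_i$, and $\|y_i\|^2\le m$. Moreover, $\Sigma_u=U^{1/2}(\frac1n\sum_iy_iy_i^T)U^{1/2}$. The middle factor has Frobenius sensitivity $\sqrt2m/n$. By Fact 2.4, Step 5 is $\rho$-zCDP, and hence $(\epsilon/2,e^{-L})$-DP. Composing with Lemma 3.9 gives $(\epsilon,\delta)$-DP.

**The initial matrix.** Let $w^\circ$ be the largest $m$-good $\kappa$-shrinking. Round its nonzero entries up to powers of two, obtaining a $2m$-good vector $\bar w$. Let $\bar w|_Z$ be its restriction to $Z$. Fact 2.2, with $r=2m/(qn)=1/(2k)$, shows that
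$$\Sigma_{\bar w|_Z}\succeq\tfrac q2\Sigma_{\bar w}$$
except w.p. $de^{-k/4}$. By (4), this probability is at most $e^{-L}$.

All scores under $\bar w|_Z$ are then at most $4m/(qn)=1/k$, so this vector is feasible. Claim 3.5 gives $w^Z\ge\bar w|_Z$. By Fact 2.3, except with a further probability $2e^{-L}$, the matrix of Step 4 satisfies
$$\Sigma_{w^\circ}\preceq U\preceq\tfrac8q\Sigma_{w^Z}\preceq\tfrac8q\Sigma.\tag{5}$$

**Refinement.** Apply Fact 2.3 with $t=L+\ln T$ in the first $T$ rounds and with $t=L$ in the last. Since $T=O(\Lambda)$, condition (3) gives $\|G\|\le\nu/2$ in all rounds, except w.p. $4e^{-L}$.

If $U\succeq\Sigma_{w^\circ}$, then $w^\circ_ix_ix_i^T\preceq mU$ for all $i$, so $u\ge w^\circ$. The next matrix $U'$ therefore satisfies
$$\Sigma_{w^\circ}\preceq\Sigma_u\preceq U'\preceq\Sigma_u+\nu U.\tag{6}$$
Thus the lower bound persists. In the first $T$ rounds $U'\preceq\Sigma+U/2$, so by (5) they end with $U\preceq3\Sigma$. The last round gives $\tilde\Sigma\preceq(1+\gamma)\Sigma$. The total failure probability is at most $7e^{-L}\le\xi$. ∎

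### 3.5 Lower Bounds

Theorem 3.3 is optimal in $d$ and $D$ jointly, and the dependence on $\kappa$ in Theorem 3.4 cannot be removed. The second statement uses a theorem of [BNSV15]. Suppose an algorithm receives $s$ elements of an ordered set $\mathcal X$ and returns, w.p. $\ge3/4$, an element between their minimum and maximum. If it is $(1/10,1/(50s^2))$-DP, then $s=\Omega(\log^*|\mathcal X|)$.

**Theorem 3.10.** Let $2\le m\le n$.

1. Let $d\ge2$ and $D\ge C$. Suppose that on every input, w.p. $\ge1/2$, a $\rho$-zCDP algorithm achieves $M/10\preceq\tilde\Sigma\preceq2\Sigma+I$ for all $(m,1/5)$-floors $M\preceq DI$. Then $n=\Omega(m\sqrt{d\log D/\rho})$.
2. Let $d=1$. Suppose that on every input of norm at most $\sqrt\kappa$, w.p. $\ge3/4$, a $(1/10,1/(50n^2))$-DP algorithm achieves $\Sigma_w\le\tilde\Sigma\le2\Sigma$ for all $m$-good $\kappa$-shrinkings $w$. Then $n=\Omega(m\log^*\kappa)$.

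*Proof.* (1) For a unit vector $z$, let $X_z$ consist of $s=\lceil2n/m\rceil$ copies of $\sqrt{mD}\,z$, followed by zeros. A subsample misses all copies w.p. at most $e^{-2}<1/5$, so $Dzz^T$ is a floor.

Suppose one output is valid for both $X_z$ and $X_{z'}$. Evaluate it on the unit vector orthogonal to $z'$ in the plane of $z,z'$. This gives $\sin^2\angle(z,z')\le10/D$. A volume argument provides $D^{\Omega(d)}$ unit vectors that pairwise violate this inequality. The algorithm identifies $z$ among them w.p. $\ge1/2$, while its output laws have pairwise KL divergence at most $\rho s^2$. Fano's inequality gives $\rho s^2=\Omega(d\log D)$.

(2) Let $s=\lceil n/m\rceil$, and let $z_1,\dots,z_s$ be integers in $[0,\log_4\kappa]$. Use the points $x_i=2^{z_i}$, followed by zeros. The weights $w_i=4^{z_{\min}-z_i}$ form an $m$-good $\kappa$-shrinking. Hence
$$4^{z_{\min}}\le n\tilde\Sigma/s\le2\cdot4^{z_{\max}},$$
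and $\lfloor\log_4(n\tilde\Sigma/s)\rfloor$ lies in $[z_{\min},z_{\max}]$. The bound follows from [BNSV15]. ∎

For Gaussian samples, the all-ones vector is $O(d+\log n)$-good w.h.p. In that case the $1/\gamma$ term of (3) matches the $\tilde\Omega(d^{3/2}/(\gamma\epsilon))$ lower bound of [Nar23].

## 4 Applications: Coping with Inputs That Are Not Subsamplable

### 4.1 Arbitrary Bounded Input

Assume only that $\|x_i\|\le R$, where $R\ge1$. As in Claim 3.1, there is a largest $w\in[0,1]^n$ satisfying $w_ix_ix_i^T\preceq m(\Sigma_w+I)$ for all $i$. Define $H_m=\Sigma_w+I$. This matrix dominates the second moment of every $m$-good shrinking.

If $w_i<1$, then
$$w_i\,x_i^TH_m^{-1}x_i=m,\tag{7}$$
since otherwise $w_i$ could be increased. As ${\rm tr}(H_m^{-1}\Sigma_w)\le d$, at most $dn/m$ points have $w_i<1$.

**Corollary 4.1.** With $n=\tilde O\big(\frac{m\sqrt d}\epsilon(\frac1\gamma+\log\log R)\big)$ points, an $(\epsilon,\delta)$-DP algorithm achieves $H_m\preceq\tilde\Sigma\preceq(1+\gamma)(\Sigma+I)$ w.p. $\ge1-\xi$.

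*Proof.* The constant vector $1/R^2$ satisfies the constraints, so $w$ is an $R^2$-shrinking. Let $r=\lceil n/m\rceil$, and append $r$ copies of $\sqrt{n/r}\,e_j$ for each $j\le d$. The new input has $n'=n+dr$ points, and the outer products of the appended points sum to $nI$. Extended by ones, $w$ is $(mn'/n)$-good and has second moment $(n/n')H_m$. Condition (3) depends only on the ratio $n/m$, which is unchanged. Apply Theorem 3.4 and multiply the output by $n'/n$. ∎

To reach all floors, we show that the birthday effect of Example 3.2 is the worst possible.

**Lemma 4.2.** Let $m'=8m\sqrt d$. Every $(m,1/5)$-floor satisfies $M\preceq7m'H_{m'}$.

*Proof.* Let $w$ define $H_{m'}$, and change coordinates so that $H_{m'}=I$. Points with $w_i=1$ have $\|x_i\|^2\le m'$. Set $z_i=0$ for these points and $z_i=x_i/\|x_i\|$ for the rest. By (7),
$$\Gamma:=\frac1n\sum_iz_iz_i^T\preceq I/m'.$$

Draw two independent subsamples, with indices $i_1,\dots,i_{2m}$. Then
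$$\mathbb E\sum_{s\ne t}\langle z_{i_s},z_{i_t}\rangle^2\le4m^2\,{\rm tr}\,\Gamma^2\le1/16.$$
The sum is at most $1/4$ w.p. $\ge3/4$, and both subsamples dominate $M$ w.p. $\ge3/5$. Fix an outcome with both properties.

The Gram matrix of the nonzero drawn vectors $z_{i_s}$ is $\succeq I/2$, and its block between the two subsamples has norm at most $1/\sqrt8$. Let $\Pi_1,\Pi_2$ project onto the spans of these vectors in the respective subsamples. It follows that $\|\Pi_1\Pi_2\|\le2/\sqrt8$, and so $\|\Pi_1+\Pi_2\|\le1+1/\sqrt2$.

Let $y$ be a unit top eigenvector of $M$, with eigenvalue $\mu$. For some $s\in\{1,2\}$, the vector $g=(I-\Pi_s)y$ has $\|g\|^2\ge(1-1/\sqrt2)/2>1/7$. It is orthogonal to every point of subsample $s$ with $w_i<1$. Hence
$$\mu\|g\|^4=\mu\langle g,y\rangle^2\le g^TMg\le g^T\hat\Sigma^{(s)}g\le m'\|g\|^2,$$
which gives $\mu\le7m'$. ∎

**Corollary 4.3.** With $n=\tilde O\big(\frac m\epsilon(\frac{\sqrt d}\gamma+d\log\log R)\big)$ points, an $(\epsilon,\delta)$-DP algorithm achieves, w.p. $\ge1-\xi$,
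$$(1-4\beta-\gamma)M\preceq\tilde\Sigma\preceq\Sigma+3\gamma(\Sigma+I)$$
for all $\beta\le1/5$ and all $(m,\beta)$-floors $M$.

*Proof.* Use half of the privacy and failure budgets on Corollary 4.1, with $m'=8m\sqrt d$ and accuracy parameter $1$. Call its output $E_0$, replacing it by $I$ if it is singular. On success, $E_0\preceq2(\Sigma+I)$, and every floor is $\preceq7m'E_0$ by Lemma 4.2. Now apply Theorem 3.3 with $D=7m'$ and $\rho=\Theta(\epsilon^2/\log(2/\delta))$. ∎

### 4.2 Input with Outliers

Let $O$ be a set of at most $\eta n$ indices, and let $\Sigma_{\rm in}=\frac1n\sum_{i\notin O}x_ix_i^T$. The analysis in [MS25] requires a bound on the second moment of the outliers, and compares the output with the inlier distribution only from below. Algorithm 2 gives a two-sided guarantee with no such bound.

**Corollary 4.4.** Suppose that $x_ix_i^T\preceq m\Sigma_{\rm in}$ for all $i\notin O$, that $\eta\le\gamma/(80m)$, and that (3) holds with $\kappa=1$. Whatever the points in $O$ are, Algorithm 2 achieves $\Sigma_{\rm in}\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma_{\rm in}$ w.p. $\ge1-\xi$.

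*Proof.* The lower bound is Theorem 3.4. For the upper bound, let $V=\sum_{i\in O\cap Z}\theta_{i,1}$. Since $\mathbb Ee^{k\theta_{i,1}/2}=2\sqrt e<3.3$,
$$\Pr[V>1/2]\le e^{2.3q\eta n-k/4}=e^{9.2\eta mk-k/4}\le e^{-k/8}\le e^{-L}.$$
Feasibility gives $\Sigma_{w^Z}\preceq\Sigma_{\rm in}+V\Sigma_{w^Z}$. So if $V\le1/2$, then (5) yields $U\preceq\frac{16}q\Sigma_{\rm in}$.

In Step 5 we have $\Sigma_u\preceq\Sigma_{\rm in}+\eta mU$, so (6) gives $U'\preceq\Sigma_{\rm in}+(\nu+\eta m)U$. The first $T$ rounds end with $U\preceq3\Sigma_{\rm in}$, and the last gives $\tilde\Sigma\preceq(1+\gamma)\Sigma_{\rm in}$. The total failure probability is at most $8e^{-L}\le\xi$. ∎

## References

- [AKT+23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. STOC 2023.
- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
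- [BBDS12] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
- [BDKU20] S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: practical private mean and covariance estimation. NeurIPS 2020.
- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [BLMS26] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
- [BMNS19] A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. COLT 2019.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
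- [DHK23] J. Duchi, S. Haque, R. Kuditipudi. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078.
- [DLL23] L. Dhulipala, G. Li, Q. Liu. Near-optimal differentially private k-core decomposition. arXiv:2312.07706.
- [DLY22] W. Dong, Y. Liang, K. Yi. Differentially private covariance revisited. NeurIPS 2022.
- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
- [Mar76] R. Maronna. Robust M-estimators of multivariate location and scatter. Annals of Statistics, 1976.
- [MOS26] B. Mahpud, D. Omer, O. Sheffet. Differentially private approximation of the John ellipsoid. arXiv:2609.32606.
- [Mou99] H. Moulin. Incremental cost sharing: characterization by coalition strategy-proofness. Social Choice and Welfare, 1999.
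- [MS25] B. Mahpud, O. Sheffet. A private approximation of the 2nd-moment matrix of any subsamplable input. NeurIPS 2025; arXiv:2505.14251.
- [Nar23] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
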